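# Two-timescale Q-learning with SPSA: a counterexample, a correction and a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhatnagar and Babu (2008) state that their two-timescale Q-learning algorithm for finite discounted problems converges almost surely to the optimal Q-values as the perturbation size δ tends to zero. We show, by an example with two states and three actions, that this statement is false when the projection is Euclidean. We correct the algorithm by projecting the policy update onto a slightly smaller simplex. Under the original assumptions and for every sufficiently small δ, the corrected algorithm converges almost surely to a limit within O(δ) of the optimal Q-values. The same holds for the unmodified algorithm when each state has two actions. The convergence proof applies one scalar lemma twice and uses no differential equations.

*Keywords:* Q-learning; Two-timescale stochastic approximation; SPSA; Projection; Moreau envelope

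## 1. Introduction

Q-learning (Watkins & Dayan, 1992) solves the Bellman equation of a Markov decision process (MDP) from simulated transitions, with a minimization over actions in every update. Bhatnagar and Babu (2008) replaced this minimization by a search over randomized policies on a faster timescale. The search uses one-simulation simultaneous perturbation stochastic approximation (SPSA) (Spall, 1997), with the Hadamard perturbations of Bhatnagar, Fu, Marcus, and Wang (2003). Theorem 1 of Bhatnagar and Babu asserts that the Q-values of their Algorithm-1 converge almost surely to the optimal ones in the limit of vanishing perturbation size δ.

Their argument passes through a gradient estimation result, a projected ordinary differential equation (ODE) for the policy, a second ODE for the Q-values, continuity of both in δ, and the two-timescale theory of Borkar (1997). Later analyses of related algorithms use differential inclusions (Bhatnagar & Lakshmanan, 2016; Prashanth, Chatterjee, & Bhatnagar, 2013) or ODEs (Bhatnagar, Borkar, & Guin, 2022). The recent results of Singh, Borkar, and Moulines (2026) on projected two-timescale schemes assume a contractive averaged fast map. That assumption fails here, where the fast objective is linear and may have many minimizers. We know of no other proof of the theorem itself, and of no earlier counterexample.

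The theorem cannot be proved as published, because it is false for the usual Euclidean projection. The algorithm projects each perturbed policy back onto the probability simplex. Near the boundary, this biases the gradient estimate by an amount that does not vanish with δ. In our example, one Q-value has optimal value 2, yet its iterates have lower limit at least $3-3\delta$ with probability tending to one as $\delta\to0$.

We therefore prove the conclusion after one change: the policy update is projected onto a smaller simplex, so that perturbed policies are always feasible. No assumption on the MDP or the step-sizes is added, and ties between actions are allowed. We obtain almost sure convergence for each fixed small δ, with an explicit error bound. With two actions per state, the change is unnecessary. Beyond elementary facts on projections and contractions, the convergence proof uses only the convergence of $L^2$-bounded martingales.

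The ingredients come from earlier work. Shrinking the feasible set to make room for perturbations is the device of Flaxman, Kalai, and McMahan (2005); see also Sadegh (1997) on constrained SPSA. The noise decomposition in Lemma 1 is of the kind studied by Wang, Chong, and Kulkarni (1996). The use of a Moreau envelope to analyze projected stochastic gradient steps follows Davis and Drusvyatskiy (2018). The contraction step is in the spirit of Tsitsiklis (1994) and of Singh, Jaakkola, Littman, and Szepesvári (2000), who treat an on-policy target as a greedy target plus a vanishing error.

Section 2 describes the algorithms and the correction. Section 3 contains the whole convergence proof. Section 4 gives the counterexample, and Section 5 concludes.

## 2. Framework and algorithms

Consider an MDP with finite state space $S$ and action sets $U(i)=\{u_i^0,\dots,u_i^N\}$, $N\ge1$. It has transition probabilities $p(i,u,j)$, costs $0\le g(i,u,j)\le\bar g$ and discount factor $\alpha\in(0,1)$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $r^+=\max(r,0)$. The optimal Q-values are the unique solution of

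$$Q^*(i,u)=\sum_{j}p(i,u,j)\Big(g(i,u,j)+\alpha\min_{v\in U(j)}Q^*(j,v)\Big),\tag{1}$$

and they lie in $[0,\bar g/(1-\alpha)]$.

A distribution on $U(i)$ is identified with a point of

$$PS=\Big\{y\in\mathbb R^N: y_k\ge0,\ \sum_{k=1}^Ny_k\le1\Big\},$$

where $y_k$ is the probability of $u_i^k$ and $y_0=1-\sum_{k\ge1}y_k$. Let $\Gamma$ be the Euclidean projection onto $PS$; this is how we read the "projection map" of Bhatnagar and Babu (2008). For a table $Q$, define the affine function

$$Q[i,y]=\sum_{k=0}^Ny_k\,Q(i,u_i^k).$$

### 2.1. Perturbation sequence

Take $N$ columns, excluding the first, of a normalized Hadamard matrix of order $P=2^{\lceil\log_2(N+1)\rceil}$. The vectors $\Delta_n\in\{\pm1\}^N$, $n\ge0$, run cyclically through the rows of the resulting matrix, starting with the first. Orthogonality of the columns gives

$$\sum_{n=0}^{P-1}\Delta_n=0,\qquad\sum_{n=0}^{P-1}(\Delta_n\Delta_n^{\mathsf T}-I)=0.\tag{2}$$

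Each $\Delta_n$ equals its componentwise inverse.

### 2.2. Algorithm-1

The step-sizes are positive and deterministic, and satisfy

$$\begin{gathered}\sum_na(n)=\sum_nb(n)=\infty,\qquad\sum_n\big(a(n)^2+b(n)^2\big)<\infty,\\ b(n)=o(a(n)),\qquad\frac{a(n+1)}{a(n)}\to1,\qquad\frac{b(n+1)}{b(n)}\to1.\end{gathered}\tag{3}$$

Start from $Q_0=0$ and any policies $\hat\pi_i(0)\in PS$. Let $\mathcal F_n$ be generated by the samples drawn before step $n$. At step $n$, draw next states $\eta_n(i,u)$ from $p(i,u,\cdot)$ and actions $\psi_n(i)$ from

$$\pi_i'(n)=\Gamma(\hat\pi_i(n)-\delta\Delta_n),$$

independently given $\mathcal F_n$. With

$$Y_n(i,u)=g(i,u,\eta_n(i,u))+\alpha Q_n\big(\eta_n(i,u),\psi_n(\eta_n(i,u))\big),$$

the updates, for all $i$ and $u$, are

$$Q_{n+1}(i,u)=Q_n(i,u)+b(n)\big(Y_n(i,u)-Q_n(i,u)\big),\tag{4}$$

$$\hat\pi_i(n+1)=\Gamma\Big(\hat\pi_i(n)+a(n)\frac{Q_n(i,\psi_n(i))}{\delta}\Delta_n\Big).\tag{5}$$

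### 2.3. Algorithm-2

This variant draws a further, conditionally independent action $\hat\psi_n(i)$ from $\hat\pi_i(n)$. It performs (4) only for $u=\hat\psi_n(i)$ and retains (5).

### 2.4. The corrected algorithms

For $0<\delta\le1/(2N)$, let

$$PS_\delta=\Big\{y: y_k\ge\delta\ (1\le k\le N),\ \sum_{k=1}^Ny_k\le1-N\delta\Big\}=(1-2N\delta)PS+2N\delta\,\nu,\tag{6}$$

where $\nu=(1,\dots,1)/(2N)\in PS$. The *corrected* algorithms replace $\Gamma$ in (5) by the Euclidean projection $\Gamma_\delta$ onto $PS_\delta$. Nothing else is changed. Since $PS_\delta-\delta\Delta_n\subset PS$, they satisfy

$$\pi_i'(n)=\hat\pi_i(n)-\delta\Delta_n,\qquad n\ge1.\tag{7}$$

## 3. Convergence analysis

Throughout this section δ is fixed. Once $b(n)\le1$, recursion (4) gives $\|Q_{n+1}\|\le\max\{\|Q_n\|,\bar g/(1-\alpha)\}$. Only finitely many steps precede this, so $\|Q_n\|$ is bounded by a deterministic constant. As projections are nonexpansive,

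$$\|Q_{n+1}-Q_n\|=O(b(n)),\qquad|\hat\pi_i(n+1)-\hat\pi_i(n)|=O(a(n)).\tag{8}$$

Call a sequence *slow* if it is bounded and its increments tend to zero. Thus $Q_n$, $\hat\pi_i(n)$ and all continuous functions of them are slow. Call a real random sequence *negligible* if it is a finite sum of sequences of the following types:

- **(a)** sequences that tend to zero almost surely;
- **(b)** uniformly bounded, $\mathcal F_{n+1}$-measurable $\xi_n$ with $E[\xi_n\mid\mathcal F_n]=0$;
- **(c)** products $\omega_nv_n$, where $v_n$ is slow and $\omega_n$ is periodic with zero sum over a period.

The symbol $\varepsilon_n$ denotes a negligible sequence, which may change from line to line.

**Lemma 1.** *Let $\gamma$ be either $a$ or $b$, and let $\kappa_n\in[\kappa,1]$ for a constant $\kappa>0$. Then $\limsup_nr_n\le0$ almost surely on the event that*

$$r_{n+1}\le(1-\kappa_n\gamma(n))\,r_n+\gamma(n)\varepsilon_n\quad\text{for all large }n.$$

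**Proof.** Almost surely we can write

$$\gamma(n)\varepsilon_n=\rho_{n+1}-\rho_n+o(\gamma(n)),\qquad\rho_n\to0.$$

For type (a), take $\rho_n=0$. For type (b), take $\rho_n=-\sum_{k\ge n}\gamma(k)\xi_k$, the tail of a convergent $L^2$-bounded martingale. For type (c), the sums $\Omega_n=\sum_{k<n}\omega_k$ are bounded, and $\rho_n=\gamma(n)\Omega_nv_n$ satisfies

$$\gamma(n)\omega_nv_n=\rho_{n+1}-\rho_n-\Omega_{n+1}\big(\gamma(n+1)v_{n+1}-\gamma(n)v_n\big).\tag{9}$$

The last term is $o(\gamma(n))$ by (3).

Now fix $\beta>0$ and put $s_n=r_n-\rho_n-\beta$. For large $n$,

$$s_{n+1}\le(1-\kappa_n\gamma(n))s_n-\kappa_n\gamma(n)(\rho_n+\beta)+o(\gamma(n))\le(1-\kappa\gamma(n))s_n^+.$$

Since $\sum_n\gamma(n)=\infty$, we get $s_n^+\to0$. Hence $\limsup_n r_n\le\beta$ for every $\beta>0$. □

The argument is pathwise, so $r_n$ need not be adapted. We apply it first to the faster recursion. Let $c_n(i)$ be the gradient of $Q_n[i,\cdot]$, with components $Q_n(i,u_i^k)-Q_n(i,u_i^0)$.

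**Lemma 2.** *For the corrected algorithms and every $i\in S$,*

$$Q_n[i,\hat\pi_i(n)]-\min_{y\in PS_\delta}Q_n[i,y]\to0\quad\text{almost surely.}$$

**Proof.** Write $x_n=\hat\pi_i(n)$, $c_n=c_n(i)$ and $w_n=Q_n(i,\psi_n(i))\Delta_n/\delta$. By (7),

$$E[w_n\mid\mathcal F_n]=-c_n+\delta^{-1}Q_n[i,x_n]\Delta_n-(\Delta_n\Delta_n^{\mathsf T}-I)c_n.\tag{10}$$

Define the optimality gap and its Moreau envelope at $x_n$ by

$$G_n(y)=Q_n[i,y]-\min_{PS_\delta}Q_n[i,\cdot],\qquad W_n=\min_{y\in PS_\delta}\Big\{G_n(y)+\tfrac12|x_n-y|^2\Big\}\ge0.$$

The latter minimum is attained at $z_n=\Gamma_\delta(x_n-c_n)$, which is slow and $\mathcal F_n$-measurable. Use $z_n$ as a trial point for $W_{n+1}$. Nonexpansiveness of $\Gamma_\delta$ and (8) give

$$\begin{aligned}W_{n+1}&\le G_{n+1}(z_n)+\tfrac12|x_n+a(n)w_n-z_n|^2\\&=W_n+a(n)\langle w_n,x_n-z_n\rangle+O\big(b(n)+a(n)^2\big)\\&=W_n-a(n)\langle c_n,x_n-z_n\rangle+a(n)\varepsilon_n.\end{aligned}\tag{11}$$

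In the last line, the $O(\cdot)$ term contributes type (a), and $w_n-E[w_n\mid\mathcal F_n]$ contributes type (b). The last two terms of (10) contribute type (c), by (2).

Fix $t\in(0,1]$. Move from $x_n$ a fraction $t$ of the way to a minimizer of $G_n$ on $PS_\delta$, and use this as a trial point for $W_n$. Since $PS$ has diameter at most $\sqrt2$, we get $W_n\le(1-t)G_n(x_n)+t^2$. Also $G_n(z_n)\le W_n\le G_n(x_n)$. Therefore

$$\langle c_n,x_n-z_n\rangle=G_n(x_n)-G_n(z_n)\ge tG_n(x_n)-t^2\ge t(W_n-t).\tag{12}$$

Together, (11) and (12) give

$$W_{n+1}-t\le(1-ta(n))(W_n-t)+a(n)\varepsilon_n.$$

By Lemma 1, $\limsup_nW_n\le t$. Taking $t=1,\frac12,\frac13,\dots$ shows that $W_n\to0$ almost surely. Finally,

$$0\le G_n(x_n)=G_n(z_n)+\langle c_n,x_n-z_n\rangle\le W_n+|c_n|\sqrt{2W_n}\to0.\qquad\square$$

For the slower recursion, define

$$(T_\delta Q)(i,u)=\sum_jp(i,u,j)\Big(g(i,u,j)+\alpha\min_{y\in PS_\delta}Q[j,y]\Big).$$

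This is an α-contraction in the maximum norm. Let $Q^\delta$ be its fixed point.

**Theorem 1.** *Assume (3) and $0<\delta\le1/(2N)$. For the corrected Algorithm-1, $Q_n\to Q^\delta$ almost surely, and*

$$\|Q^\delta-Q^*\|\le\frac{2N\alpha\bar g}{(1-\alpha)^2}\,\delta.\tag{13}$$

*In particular, the almost sure limit of $Q_n$ tends to $Q^*$ as $\delta\to0$.*

**Proof.** By (7) and conditional independence,

$$E[Y_n(i,u)\mid\mathcal F_n]=\sum_jp(i,u,j)\Big(g(i,u,j)+\alpha Q_n[j,\hat\pi_j(n)]-\alpha\delta\langle c_n(j),\Delta_n\rangle\Big).\tag{14}$$

By Lemma 2 and (2), this differs from $(T_\delta Q_n)(i,u)$ by terms of types (a) and (c). Hence $Y_n(i,u)=(T_\delta Q_n)(i,u)+\varepsilon_n$.

Let $L=\limsup_n\|Q_n-Q^\delta\|<\infty$, so that $\|T_\delta Q_n-Q^\delta\|\le\alpha L+o(1)$. For either sign, put

$$r_n=\pm\big(Q_n(i,u)-Q^\delta(i,u)\big)-\alpha L.$$

Then (4) gives $r_{n+1}\le(1-b(n))r_n+b(n)\varepsilon_n$. Lemma 1, applied to both signs and all pairs $(i,u)$, yields $L\le\alpha L$. Thus $L=0$ almost surely.

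By (6), $\min_{PS_\delta}Q^*[j,\cdot]$ exceeds $\min_vQ^*(j,v)$ by an amount between $0$ and $2N\delta\bar g/(1-\alpha)$. Using (1),

$$\|Q^\delta-Q^*\|\le\|T_\delta Q^\delta-T_\delta Q^*\|+\|T_\delta Q^*-Q^*\|\le\alpha\|Q^\delta-Q^*\|+\frac{2N\alpha\bar g\,\delta}{1-\alpha},$$

which gives (13). □

If the number of actions depends on the state, the same proof applies with one simplex for each state. The largest $N$ is then used in the restriction on δ and in (13).

Theorem 1 also holds for the corrected Algorithm-2. Let $\kappa_n$ be the probability of $u$ under $\hat\pi_i(n)$. It is slow and lies in $[\delta,1]$ for $n\ge1$, so multiplication by it preserves types (a) and (c). Conditioning on $\mathcal F_n$ and using (14) gives

$$Q_{n+1}(i,u)=Q_n(i,u)+b(n)\kappa_n(T_\delta Q_n-Q_n)(i,u)+b(n)\varepsilon_n.$$

The same $r_n$ now satisfy $r_{n+1}\le(1-\kappa_nb(n))r_n+b(n)\varepsilon_n$, and Lemma 1 again gives $L=0$.

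With two actions, projecting the perturbed policy only rescales the gradient, so no correction is needed.

**Proposition 1.** *Assume (3), $N=1$ and $0<\delta\le1/2$. For the unmodified Algorithm-1, $Q_n\to Q^{\delta/2}$ almost surely. This limit is within $\alpha\bar g\delta/(1-\alpha)^2$ of $Q^*$.*

**Proof.** For $y\in PS=[0,1]$, put

$$m(y)=\frac{\Gamma(y+\delta)+\Gamma(y-\delta)}2,\qquad\theta(y)=\frac{\Gamma(y+\delta)-\Gamma(y-\delta)}{2\delta}\in[\tfrac12,1].$$

Then $\pi_i'(n)=m(x_n)-\delta\theta(x_n)\Delta_n$, and (10) becomes

$$E[w_n\mid\mathcal F_n]=-\theta(x_n)c_n+\delta^{-1}Q_n[i,m(x_n)]\Delta_n.$$

The proof of Lemma 2 applies with $PS$ in place of $PS_\delta$. The drift in (11) acquires the factor $\theta(x_n)$, and Lemma 1 is used with $\kappa_n=t\theta(x_n)$. It gives $|c_n|\,|x_n-x_n^*|\to0$, where $x_n^*\in\{0,1\}$ minimizes $Q_n[i,\cdot]$ on $PS$.

The function $m$ is 1-Lipschitz, and $m(x_n^*)$ minimizes $Q_n[i,\cdot]$ on $[m(0),m(1)]=PS_{\delta/2}$. Hence

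$$Q_n[i,m(x_n)]-\min_{PS_{\delta/2}}Q_n[i,\cdot]\to0.$$

In (14), replace $\hat\pi_j(n)$ by $m(\hat\pi_j(n))$ and $c_n(j)$ by $\theta(\hat\pi_j(n))c_n(j)$. The proof of Theorem 1 then applies with $T_{\delta/2}$. □

## 4. A counterexample with three actions

Let $S=\{1,2\}$, $N=2$ and $\alpha=1/2$. State 2 is absorbing and has zero cost under every action. State 1 is described in Table 1.

**Table 1.** Actions in state 1.

| Action | Cost | Next state | $Q^*(1,\cdot)$ |
|---|---|---|---|
| $u^0$ | 1 | 1 | 2 |
| $u^1$ | 4 | 2 | 4 |
| $u^2$ | 4000 | 2 | 4000 |

We use the following step-sizes, which satisfy (3):

$$a(n)=(n+1)^{-2/3},\qquad b(n)=\frac1{(n+1)(1+\ln(n+1))}.$$

For any permitted choice of Hadamard columns, $\Delta_n$ runs through all four sign vectors, with $\Delta_0=(1,1)$.

Write $x_n=\hat\pi_1(n)$, $q_n=Q_n(1,u^0)$, $e_1=(1,0)$ and $e_2=(0,1)$. We have $Q_n(2,\cdot)=0$ throughout. Since $b(0)=1$, for $n\ge1$ we also have $Q_n(1,u^1)=4$, $Q_n(1,u^2)=4000$ and

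$$q_{n+1}=(1-b(n))q_n+b(n)\big(1+\tfrac12Q_n(1,\psi_n(1))\big),\qquad1\le q_n\le2001.\tag{15}$$

We show that early exploration inflates $q_n$, which sends the policy to $e_1$. The policy then stays near $e_1$ however $q_n$ evolves.

### 4.1. The averaged policy increment

Let $\Gamma_k(y)$ be the probability of $u^k$ under $\Gamma(y)$. If $y_1^++y_2^+\le1$, then $\Gamma(y)=(y_1^+,y_2^+)$. Otherwise $\Gamma(y)$ is the nearest point of the segment $[e_1,e_2]$. Consequently,

$$\Gamma_0(y)=(1-y_1^+-y_2^+)^+,\qquad\Gamma_2(y)=\Big(\min\Big\{y_2,\frac{1+y_2-y_1}2,1\Big\}\Big)^+,\tag{16}$$

and $\Gamma_1$ is given by the formula for $\Gamma_2$ with $y_1$ and $y_2$ interchanged. Put $A=q-4$ and $B=3996$, and define

$$F_q(y)=4+A\Gamma_0(y)+B\Gamma_2(y),\qquad h_q(y)=\frac1{4\delta}\sum_{\Delta\in\{\pm1\}^2}F_q(y-\delta\Delta)\Delta.$$

Then $E[Q_n(1,\psi_n(1))\mid\mathcal F_n]=F_{q_n}(x_n-\delta\Delta_n)$, and $h_q$ is the mean search direction averaged over a period.

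For every $\delta\le1/2$, formula (16) gives $h_q(e_1)=\frac14(A+B,A-B)$. At $q=3$ this is $\frac14(3995,-3997)$, which lies in the interior of the normal cone of $PS$ at $e_1$. The true negative gradient is $(-1,-3997)$, which would move the policy towards $u^0$. Thus the passage from equation (12) to equation (15) of Bhatnagar and Babu (2008) fails at the boundary.

Let $D_q(y)=\langle h_q(y),e_1-y\rangle$.

**Lemma 3.** *Let $0<\delta\le1/2$, $q\in[1,2001]$ and $y\in PS$.*

*(i) If $q\ge8$, then $D_q(y)\ge|y-e_1|/2$.*

*(ii) If $|y-e_1|\le\delta$, then $D_q(y)\ge0$.*

**Proof.** For a function $\phi$, write $\phi(\pm,\pm)=\phi(y_1\pm\delta,y_2\pm\delta)$. Set

$$d_k=\Gamma_k(-,-)-\Gamma_k(+,-)+\Gamma_k(-,+)-\Gamma_k(+,+).$$

With $y_0=1-y_1-y_2$, expanding the inner product gives

$$4\delta D_q(y)=y_0(Ad_0+Bd_2)+2y_2\big[F_q(-,+)-F_q(+,-)\big].\tag{17}$$

By (16),

$$\Gamma_2(-,+)-\Gamma_2(+,-)=\min(y_2+\delta,1)-(y_2-\delta)^+\ge\delta,$$

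and symmetrically $\Gamma_1(+,-)-\Gamma_1(-,+)\ge\delta$. Both $\Gamma_0(-,+)$ and $\Gamma_0(+,-)$ lie in $[y_0-\delta,y_0]$. The bracket in (17) is therefore at least $(B-|A|)\delta\ge2\delta$.

The functions $\Gamma_0$ and $\Gamma_2$ are nonincreasing and 1-Lipschitz in their first coordinate, so $0\le d_0,d_2\le4\delta$. Since $\Gamma_1(+,+)\ge\Gamma_1(-,-)$, we also have $d_0+d_2=-d_1\ge\delta$.

In case (i), $A,B\ge4$. Hence (17) gives $D_q(y)\ge y_0+y_2=1-y_1\ge|y-e_1|/2$.

In case (ii), $y_0,y_2\le\delta$, and so

$$d_2\ge\Gamma_2(-,+)-\Gamma_2(+,+)\ge y_2+\delta-\frac{1+y_2-y_1}2=\delta-\frac{y_0}2\ge\frac\delta2.$$

As $A\ge-3$, we get $Ad_0+Bd_2\ge(B/2-12)\delta>0$. Both terms of (17) are thus nonnegative. □

### 4.2. Failure of convergence to the optimal Q-values

**Theorem 2.** *Run the unmodified Algorithm-1, with Euclidean projection, on the MDP and step-sizes above, from any initial policy. There is a constant $C$ such that, for all sufficiently small δ,*

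$$\Pr\Big(\liminf_{n\to\infty}Q_n(1,u^0)\ge3-3\delta\Big)\ge1-C\sqrt\delta,$$

*whereas $Q^*(1,u^0)=2$.*

**Proof.** Constants $C$ below do not depend on δ or $n$. Put $n_1=\lfloor\delta^{-1/2}\rfloor$ and $n_2=\lceil\delta^{-24}\rceil$.

*Step 1: $q_n\ge8$ on $[n_2,2n_2]$ with probability at least $1-\sqrt\delta$.* For $1\le n<n_1$, the coefficient of $\Delta_n$ in (5) for state 1 is at least $a(n)/\delta\ge1$. Let $\chi_n$ be the indicator of $\Delta_{n-1}=(-1,1)$, and note that $\chi_1=0$. If $\chi_n=1$ and $n\le n_1$, then (16) gives $x_n=e_2$. It also shows that $\psi_n(1)=u^2$ with probability at least $1-\delta$. With probability at least $1-n_1\delta\ge1-\sqrt\delta$, this action is drawn at all such $n$.

On that event, (15) gives $q_{n_1}\ge\ell_{n_1}$, where

$$\ell_1=0,\qquad\ell_{n+1}=(1-b(n))\ell_n+2000\,b(n)\chi_n.$$

This deterministic sequence does not depend on δ. Since $\chi_n-1/4$ is of type (c), Lemma 1 applied to $500-\ell_n$ gives $\liminf_n\ell_n\ge500$. For $n_1\le n\le2n_2$, we have

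$$q_n\ge\ell_{n_1}\prod_{k=n_1}^{2n_2}(1-b(k)).$$

As $\delta\to0$, the product is asymptotic to $\ln n_1/\ln(2n_2)$, which tends to $1/48$. The claim follows because $500/48>8$.

*Step 2: the errors after time $n_2$ are small.* Put $V_n=|x_n-e_1|^2$ and $D_n=D_{q_n}(x_n)$. Nonexpansiveness of Γ gives

$$V_{n+1}\le V_n+2a(n)\Big(-D_n+\xi_n+\sum_\Delta\omega_n^\Delta v_n^\Delta\Big)+\frac{Ca(n)^2}{\delta^2}.\tag{18}$$

Here $\xi_n$ is a martingale difference bounded by $C/\delta$, and

$$\omega_n^\Delta=\mathbf 1\{\Delta_n=\Delta\}-\tfrac14,\qquad v_n^\Delta=\delta^{-1}F_{q_n}(x_n-\delta\Delta)\langle\Delta,x_n-e_1\rangle.$$

We have $|x_{n+1}-x_n|+|q_{n+1}-q_n|\le Ca(n)/\delta$ and $|a(n+1)-a(n)|\le a(n)^2$. Hence

$$|v_n^\Delta|\le C/\delta,\qquad|a(n+1)v_{n+1}^\Delta-a(n)v_n^\Delta|\le Ca(n)^2/\delta^2.$$

Moreover, $\delta^{-2}\sum_{n\ge n_2}a(n)^2\le3\delta^6$ and $a(n_2)/\delta\le\delta^{15}$. By (9), the periodic terms and the last term of (18) sum to at most $C\delta^6$ over any interval beyond $n_2$. Doob's maximal inequality gives

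$$\Pr\Big(\sup_{n\ge n_2}\Big|\sum_{k=n_2}^na(k)\xi_k\Big|>\delta^{5/2}\Big)\le C\delta.$$

So, with probability at least $1-C\delta$,

$$V_n\le V_m-2\sum_{k=m}^{n-1}a(k)D_k+C\delta^{5/2}\quad\text{for all }n\ge m\ge n_2.\tag{19}$$

From now on we work on the intersection of the events of Steps 1 and 2.

*Step 3: the policy is trapped.* Suppose that $|x_k-e_1|>\delta/2$ throughout $[n_2,2n_2]$. Lemma 3(i) gives $D_k\ge\delta/4$ there, while $\sum_{k=n_2}^{2n_2-1}a(k)\ge\delta^{-8}/2$. Since $V_{n_2}\le2$, inequality (19) would make $V_{2n_2}$ negative for small δ. Hence $V_m\le\delta^2/4$ for some $m\in[n_2,2n_2]$.

If $V_k\le\delta^2$ for $m\le k<n$, then Lemma 3(ii) and (19) give

$$V_n\le\delta^2/4+C\delta^{5/2}\le\delta^2$$

for small δ. By induction, $|x_n-e_1|\le\delta$ for all $n\ge m$.

*Step 4: the Q-value stays too large.* For $n\ge m$, formula (16) gives $\Gamma_0(x_n-\delta\Delta_n)\le2\delta$. Therefore $F_{q_n}(x_n-\delta\Delta_n)\ge4-6\delta$. By (15), $r_n=3-3\delta-q_n$ satisfies $r_{n+1}\le(1-b(n))r_n+b(n)\varepsilon_n$ for $n\ge m$, with $\varepsilon_n$ of type (b). Lemma 1 completes the proof. □

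## 5. Conclusions

With Euclidean projection, the convergence theorem of Bhatnagar and Babu (2008) holds for two actions and can fail for three, even in probability as $\delta\to0$. Projecting the policy update onto $PS_\delta$ restores it for any finite number of actions and for both algorithms, with error $O(\delta)$. The proof applies one scalar inequality first to the Moreau envelope of the policy's optimality gap and then to the error in the Q-values. It never requires the policies themselves to converge, which is why ties between actions need no separate treatment.
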